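\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PS}{\textsc{Path-Skip}}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Fast-Forwarding Nonexpansive Decentralized Algorithms With Probabilistic Multi-Level Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates are known to reduce the number of communication rounds needed to reach a minimizer. We show that they also reduce the number needed to compute every iterate of an algorithm. Consider $T$ steps in which each node applies a private nonexpansive map, known to it in advance, and the nodes then mix their states by a symmetric positive semidefinite gossip matrix. The maps need not be gradient steps, and both maps and matrices may change at every step. Let $\Lambda=\ln(T/\epsilon)\le T$. On every network, our method $\PS$ reproduces all iterates to relative root-mean-square accuracy $\epsilon$ in $\cO(\sqrt{T\Lambda})$ rounds, and sends $\cO(T\Lambda\log^2T)$ vectors per link in expectation. At an extra factor $1/\sqrt{1-\rho}$, where $1-\rho$ is the spectral gap, it reproduces the centralized proximal gradient method on smooth convex losses. The price is local computation: any budget of $R$ gossip calls between the orders $\sqrt{T\Lambda}$ and $T$ is met with $\cO(T^2\Lambda/R)$ map evaluations per node. For span methods on worst-case networks, in high dimension and for $\epsilon\le1/T$, we prove that the round bound is optimal and that sequential local updates are necessary to attain it. We also prove that the exchange rate between rounds and evaluations is optimal among span methods whose evaluation schedule is fixed in advance.
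\end{abstract}

\section{Introduction}
Consider $n$ nodes on an undirected network. Node $i$ holds a state in $\mathbb{R}^d$ and private maps $G_{i,1},\dots,G_{i,T}:\mathbb{R}^d\to\mathbb{R}^d$. Stack the states as the rows of $\M{x}\in\mathbb{R}^{n\times d}$, and let $\M{G}_t$ apply $G_{i,t}$ to row $i$. Starting from $\M{x}_0^\star=\M{x}_0$, the nodes wish to compute the trajectory
\begin{equation}\label{EQ:rec}
\M{z}_t^\star=\M{G}_t(\M{x}_{t-1}^\star),\qquad \M{x}_t^\star=\M{W}_t\M{z}_t^\star,\qquad t=1,\dots,T,
\end{equation}
where $\M{W}_t$ is a mixing matrix. Each node must output its own rows.

\begin{ass}\label{ASS1}
Every $G_{i,t}$ is $\ell$-Lipschitz in the Euclidean norm, with $\ell\le1$. Node $i$ can evaluate any of its maps at any time, and the nodes share a random seed.
\end{ass}

Recursion \eqref{EQ:rec} covers decentralized and local SGD on smooth convex losses with minibatches drawn in advance \cite{Koloskova}, and local fixed-point methods \cite{Malinovsky}. With exact averaging, it also covers the centralized proximal gradient method for the composite problem
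\begin{equation}\label{EQ:comp}
\min_{x\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^nf_i(x)+r(x).
\end{equation}
Executed step by step, it takes at least $T$ communication rounds.

For smooth strongly convex losses with condition number $\kappa$, ProxSkip \cite{ProxSkip} shows that most of these rounds are unnecessary. Guo, Wang, Shi and Cao \cite{MGSkip} combined its coin with multi-gossip. Their method \textsc{MG-Skip} solves \eqref{EQ:comp} in $\cO(\sqrt{\kappa/(1-\rho)}\log\frac1\epsilon)$ rounds, which matches the lower bound of \cite{Scaman}. They stress that the skipping is free, in the sense that the convergence rate is unchanged. The mechanism has been extended to other adapt-then-combine methods \cite{FlexATC} and to cocoercive variational inequalities \cite{Zhang}.

These results preserve a worst-case rate toward a solution. They do not preserve the iterates, so each further property of the original algorithm needs a new analysis. Examples are its rate on a particular instance, the solution that it selects, and its behavior under noise. Preserving the iterates is well understood for linear, time-invariant dynamics. There, $\M{W}^T$ is approximated by a polynomial of degree $\cO(\sqrt{T\log(1/\epsilon)})$ \cite{Newman,Carne,Sachdeva}, a speedup that has been called fast-forwarding \cite{Apers}. That argument does not apply once nonlinear maps act between the gossip steps. This leads to the question: can communication be skipped without changing the trajectory, and how much local computation does a skipped round cost?

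We answer the first part for every recursion \eqref{EQ:rec} with symmetric positive semidefinite mixing. We answer the second part up to constants for span methods with a fixed evaluation schedule. Table~\ref{TAB} compares the results, with $\Lambda=\ln(T/\epsilon)$. The contributions are as follows.
\begin{itemize}
\item We propose $\PS$, which reproduces all $T$ iterates in $\cO(\sqrt{T\Lambda})$ rounds when $\Lambda\le T$. The bound does not involve the size or the spectral gap of the network. The expected traffic per link is $\cO(T\Lambda\log^2T)$ vectors, so the saving does not come from sending much more data. To our knowledge, no earlier method needs $o(T)$ rounds for general nonexpansive maps.
\item With multi-gossip, $\PS$ reproduces centralized recursions in $\cO(\sqrt{T\Lambda/(1-\rho)})$ rounds. For the proximal gradient method with stepsize $1/L$ on $L$-smooth strongly convex losses, $\cO(\sqrt{\kappa/(1-\rho)}\log\frac\kappa\epsilon)$ rounds suffice for every horizon $T$, even if the losses change at each step.
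\item We give a trade-off between the number $R$ of gossip calls and the number $Q$ of local evaluations, namely
\[
QR=\cO(T^2\Lambda)\quad\text{for}\quad \sqrt{T\Lambda}\lesssim R\lesssim T .
\]
Let the dimension be large and $\epsilon\le1/T$. On worst-case networks, no span method goes below the order $\sqrt{T\Lambda}$, and no span method with a fixed schedule improves the order of the product. In this class, halving the rounds costs a doubling of the local work until the square root is reached. After that, more local work does not help.
\end{itemize}

Section~\ref{SEC2} develops $\PS$ and relates it to earlier work. Section~\ref{SEC3} states the upper and lower bounds, and Section~\ref{SEC4} concludes. The proofs are in the appendices.

\begin{table*}[!t]
\renewcommand\arraystretch{1.6}
\centering
\caption{Comparison of methods. Here $\Lambda=\ln(T/\epsilon)\le T$. One gossip call takes $\tau=1$ round in setting (G) and $\tau=\lceil1/\sqrt{1-\rho}\,\rceil$ rounds in setting (C). Constant factors are omitted.}
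\label{TAB}
\begin{tabular}{cccccc}
\hline
Method & Local maps & Output & Rounds & Vectors per link & Evaluations per node\\
\hline
Step by step, setting (G) & arbitrary & all iterates & $T$ & $T$ & $T$\\
Chebyshev \cite{Newman,Carne}, fixed $\M{W}$ & identity & all iterates & $\sqrt{T\log(1/\epsilon)}$ & $\sqrt{T\log(1/\epsilon)}$ & --\\
\textsc{MG-Skip} \cite{MGSkip} & strongly convex prox-gradient & minimizer & $\tau\sqrt\kappa\log(1/\epsilon)$ & $\tau\sqrt\kappa\log(1/\epsilon)$ & $\kappa\log(1/\epsilon)$\\
\hline
$\PS$ & nonexpansive, time-varying & all iterates & $\tau\sqrt{T\Lambda}$ & $\tau T\Lambda\log^2T$ & $T\sqrt{T\Lambda}$\\
$\PS$, segments of length $B\ge\Lambda$ & nonexpansive, time-varying & all iterates & $\tau T\sqrt{\Lambda/B}$ & $\tau T\Lambda\log^2T$ & $T\sqrt{B\Lambda}$\\
\hline
\end{tabular}
\end{table*}

\section{The Proposed Algorithm}\label{SEC2}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For $\M{A}\succeq0$, let $\langle\M{x},\M{y}\rangle_{\M{A}}=\langle\M{x},\M{A}\M{y}\rangle$ and $\|\M{x}\|_{\M{A}}^2=\langle\M{x},\M{x}\rangle_{\M{A}}$, and let $\M{A}^\dagger$ be the pseudoinverse. In one \emph{round}, each node may send vectors of $\mathbb{R}^d$ to its neighbors. The \emph{traffic} of a link is the total number of vectors sent over it in one direction.

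Let $\Delta=\max_t\|\M{z}_t^\star\|$. We say that outputs $\hat{\M{x}}_1,\dots,\hat{\M{x}}_T$ \emph{reproduce \eqref{EQ:rec} to accuracy $\epsilon$} if
\begin{equation}\label{EQ:acc}
\max_{1\le t\le T}\E\|\hat{\M{x}}_t-\M{x}_t^\star\|^2\le\epsilon^2\Delta^2 .
\end{equation}
Replacing $\epsilon$ by $\epsilon/\sqrt T$ moves the maximum inside the expectation, and changes $\Lambda$ by at most a constant factor.

\subsection{Network Graph}
A matrix is \emph{supported on the network} if its off-diagonal entries vanish outside the edges. We treat two settings together.

\begin{ass}\label{ASS2}
One of the following holds.
\begin{itemize}
\item[(G)] \emph{Gossip recursion.} Each $\M{W}_t$ is symmetric and supported on the network, and $0\preceq\M{W}_t\preceq\M{I}$. Node $i$ knows row $i$ of every $\M{W}_t$.
\item[(C)] \emph{Centralized recursion.} $\M{W}_t=\frac1n\M{1}\M{1}\tr$ for all $t$. The nodes have a symmetric matrix $\M{W}$, supported on the network, with $\M{W}\M{1}=\M{1}$. They know a bound $\rho\in(0,1)$ on the spectral radius of $\M{W}-\frac1n\M{1}\M{1}\tr$.
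\end{itemize}
\end{ass}

Setting (G) includes lazy gossip matrices $\frac12(\M{I}+\M{W})$, pairwise averaging, and exact averaging on a complete graph. Put $\M{P}_t=\M{I}-\M{W}_t$. In (G), define
\[
\tau=1,\qquad \M{U}_t=\M{P}_t,\qquad \M{V}_t=\M{I}.
\]
In (C), use Chebyshev multi-gossip as in \cite{Scaman}. With $\mathsf{C}_\tau$ the Chebyshev polynomial of degree $\tau=\lceil1/\sqrt{1-\rho}\,\rceil$, define
\[
\M{U}_t=\M{V}_t=\frac23\Big(\M{I}-\frac{\mathsf{C}_\tau(\M{W}/\rho)}{\mathsf{C}_\tau(1/\rho)}\Big).
\]
In both settings a product with $\M{U}_t$ takes $\tau$ rounds. Products for different $t$ can share these rounds, and we call such a batch one \emph{gossip call}.

\begin{prop}\label{Pro1}
Under Assumption~\ref{ASS2}, $\M{U}_t=\M{P}_t\M{V}_t$ is symmetric and has the same range as $\M{P}_t$. Moreover,
\[
0\preceq\M{U}_t\preceq\M{P}_t\preceq\M{I},\quad \M{V}_t\M{P}_t\M{V}_t\preceq\M{U}_t,\quad \M{P}_t\M{U}_t^\dagger\M{P}_t\preceq3\M{P}_t .
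\]
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{AP:Pro1}.
\end{IEEEproof}

\subsection{Algorithm Development and Intuition}
Write \eqref{EQ:rec} as $\M{x}_t^\star=\M{z}_t^\star-\M{P}_t\M{z}_t^\star$. A node that knew its rows of the corrections $\M{P}_t\M{z}_t^\star$ could run all $T$ steps alone. We therefore let every node run all $T$ steps with predicted corrections, and call this a \emph{sweep}. Between sweeps, one gossip call improves the predictions.

Fix a step $t$, and drop its index. Successive sweeps feed it a stream of inputs $\M{z}^0,\M{z}^1,\dots$. If the correction is computed from a prediction $\bar{\M{z}}$ of the input $\M{z}$, then $\M{P}^2\preceq\M{P}$ gives
\[
\|\M{z}-\M{P}\bar{\M{z}}-\M{x}^\star\|^2\le\|\M{z}-\M{z}^\star\|^2+\|\M{z}-\bar{\M{z}}\|_{\M{P}}^2-\|\M{z}-\M{z}^\star\|_{\M{P}}^2 .
\]
Summed over the sweeps, the last two terms are the regret of the predictor against the constant $\M{z}^\star$. The local maps never increase the error. It thus suffices to find a linear predictor whose regret is small enough to be paid $T$ times. We combine three devices.

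\emph{1) Averaging.} The sweeps are grouped into epochs of length $K=2^J$. Step $t$ keeps a reference $\M{u}$ and a control variate $\M{y}=\M{P}\M{u}$. These learn at a rate $c$ per sweep, and are updated at the end of each epoch.

\emph{2) Inertia.} The term $-4c(\M{z}^k-\M{z}^{k-1})$ damps rapid changes in the stream. It delays the stream by $4c$ sweeps at each step, and so by $4cT$ sweeps in total. Learning takes about $1/c$ sweeps, and the two costs balance at $c\approx1/\sqrt T$.

\emph{3) Multi-level skipping.} Inside an epoch, the prediction is refined by partial sums. A \emph{dyadic interval of level $j$} is a set $I=\{m2^j,\dots,(m+1)2^j-1\}\subseteq\{0,\dots,K-1\}$, and we write $j(I)=j$. Let $\mathcal{D}(k)$ be the partition of $\{0,\dots,k-1\}$ given by the binary expansion of $k$. Thus $I\in\mathcal{D}(k)$ exactly when $I$ is the left half of a dyadic interval whose right half contains $k$. Define
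\[
\M{d}_{t,I}=\sum_{k\in I}(\M{z}_t^k-\M{u}_t).
\]
Step $t$ communicates its sums of level $j$ only if a coin $\theta_{t,j}$ with bias $p_j$ comes up. The frequent levels receive small probabilities. Their weights $c_j$ are slightly larger, which creates the negative regret that pays for the sampling variance.

Given an integer $J\ge1$, the parameters are
\begin{equation}\label{EQ:par}
\begin{gathered}
K=2^J,\qquad c=\frac1{80JK},\qquad \gamma=\frac{cK}6,\qquad p_j=\frac{2^j}K,\\
c_0=4c,\qquad c_j=\Big(2-\frac jJ\Big)c\quad(1\le j\le J).
\end{gathered}
\end{equation}
Step $t$ of sweep $k$ computes $\M{z}_t^k=\M{G}_t(\M{x}_{t-1}^k)$ and
\begin{multline}\label{EQ:sweep}
\M{x}_t^k=\M{z}_t^k-4c(\M{z}_t^k-\M{z}_t^{k-1})-\M{y}_t\\
-\sum_{I\in\mathcal{D}(k)}\frac{\theta_{t,j(I)}}{p_{j(I)}}\,c_{j(I)}\M{U}_t\M{d}_{t,I}.
\end{multline}
Algorithm~\ref{ALG} lists the method. Every product used in \eqref{EQ:sweep} was obtained in line~\ref{L:comm} after an earlier sweep, so a sweep needs no communication. Since $p_J=1$, the product needed at the end of an epoch is available for every $t$. The update of $\M{u}_t$ needs nothing more, because $\M{V}_t$ is $\M{I}$ or $\M{U}_t$.

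\begin{algorithm}[!t]
\caption{$\PS$}\label{ALG}
\textbf{Input:} integers $J,N\ge1$ and the parameters \eqref{EQ:par}\\
\textbf{Initial:} $\M{u}_t=\M{y}_t=\M{a}_t=0$ for $t=1,\dots,T$\\
\For{epochs $1,\dots,N$}{
Draw independent coins $\theta_{t,j}\in\{0,1\}$ with mean $p_j$, for $1\le t\le T$ and $0\le j\le J$\\
Set $\M{z}_t^{-1}=\M{a}_t$ for all $t$\\
\For{$k=0,\dots,K-1$}{
Set $\M{x}_0^k=\M{x}_0$. For $t=1,\dots,T$ in order, compute $\M{z}_t^k=\M{G}_t(\M{x}_{t-1}^k)$, and $\M{x}_t^k$ by \eqref{EQ:sweep}\\
Let $I$ be the longest dyadic interval ending at $k$\\
In one gossip call, compute $\M{U}_t\M{d}_{t,I}$ for all $t$ with $\theta_{t,j(I)}=1$\label{L:comm}\\
}
\For{all $t$, with $\M{d}_t=\M{d}_{t,\{0,\dots,K-1\}}$}{
$\M{y}_t\leftarrow\M{y}_t+c\M{U}_t\M{d}_t$,\quad $\M{u}_t\leftarrow\M{u}_t+c\M{V}_t\M{d}_t$\\
$\M{a}_t\leftarrow(1-\gamma)\M{z}_t^{K-1}+\frac\gamma K\sum_{k=0}^{K-1}\M{z}_t^k$\\
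}
}
\textbf{Output:} $\hat{\M{x}}_t=\M{x}_t^{K-1}$ of the last epoch, for all $t$
\end{algorithm}

\subsection{Relation with Existing Algorithmic Frameworks}
Three ingredients come from ProxSkip \cite{ProxSkip} and \textsc{MG-Skip} \cite{MGSkip}: the control variate, the shared coins, and the use of multi-gossip with only a constant spectral gap. Those methods learn one control variate, attached to the solution. $\PS$ learns one for each step of the trajectory.

Iterating on whole trajectories is the idea of waveform relaxation \cite{Waveform}. Parallel Picard iterations have been used for Langevin sampling \cite{Anari,Zhou}, where the number of rounds is linear in $\kappa$. Multigrid in time has been applied to gradient methods \cite{Araujo}. These works shorten the chain of sequential evaluations. For general nonexpansive maps a span method cannot do so, by Theorem~\ref{THM-3}(d). Our sweeps remain sequential, and only the communication is compressed.

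The sums $\M{d}_{t,I}$ are those of the binary-tree counter \cite{Dwork}. Sampling and reweighting the levels is borrowed from randomized multilevel estimation \cite{Rhee}. The doubled weight $c_0$ acts as an optimistic step in the sense of Popov \cite{Popov}.

\section{Main Results}\label{SEC3}
We begin with a deterministic inequality for the dyadic predictor. The term $Z^k$ in it will bound the sampling variance.

\begin{lem}\label{LEM-1}
Let $\M{U}$ be symmetric with $0\preceq\M{U}\preceq\M{I}$, and let $\bm\delta^0,\dots,\bm\delta^{K-1}\in\mathbb{R}^{n\times d}$. Put $\M{d}_I=\sum_{k\in I}\bm\delta^k$, $\M{d}=\sum_k\bm\delta^k$, and
\[
\M{w}^k=\sum_{I\in\mathcal{D}(k)}c_{j(I)}\M{d}_I,\qquad Z^k=\sum_{I\in\mathcal{D}(k)}\frac{c_{j(I)}^2}{p_{j(I)}}\|\M{d}_I\|_{\M{U}}^2 .
\]
Then $\|\M{w}^k\|_{\M{U}}^2\le Z^k$ for each $k$, and
\begin{multline}\label{EQ:dyadic}
2\sum_{k=0}^{K-1}\langle\bm\delta^k,\M{w}^k\rangle_{\M{U}}\ge c\|\M{d}\|_{\M{U}}^2+\frac52\sum_{k=0}^{K-1}Z^k\\
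-3c\sum_{k=1}^{K-1}\|\bm\delta^k-\bm\delta^{k-1}\|^2 .
\end{multline}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AP:LEM-1}.
\end{IEEEproof}

Next, define the energy stored at step $t$ by
\[
\mathcal{E}_t=\frac{4c}{1-\gamma}\|\M{a}_t-\M{z}_t^\star\|^2+\frac1c\|\M{y}_t-\M{P}_t\M{z}_t^\star\|_{\M{U}_t^\dagger}^2 .
\]
The following lemma is the key estimate. Each step amplifies the error of the stream by at most $1+c^2$, while its stored energy decays at a rate of order $c$ per sweep.

\begin{lem}\label{LEM-2}
Let Assumption~\ref{ASS2} hold, and fix an epoch and a step $t$. Let $\mathcal{E}_t$ and $\mathcal{E}_t^+$ be the energies at the start and the end of the epoch. Let $\E_t$ denote expectation over this epoch's coins $\theta_{t,0},\dots,\theta_{t,J}$ alone. Then
\begin{multline}\label{EQ:step}
\sum_{k=0}^{K-1}\E_t\|\M{x}_t^k-\M{x}_t^\star\|^2+\mathcal{E}_t^+\\
\le(1+c^2)\sum_{k=0}^{K-1}\|\M{z}_t^k-\M{z}_t^\star\|^2+(1-\gamma)\mathcal{E}_t .
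\end{multline}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{AP:LEM-2}.
\end{IEEEproof}

\subsection{Convergence Analysis}
\begin{thm}\label{THM-1}
Let Assumptions~\ref{ASS1} and \ref{ASS2} hold, and put $q=(1+c^2)\ell^2$. After $N$ epochs of $\PS$, for every $t$,
\begin{equation}\label{EQ:rate}
\E\|\hat{\M{x}}_t-\M{x}_t^\star\|^2\le(1-\gamma)^N\,\frac{4\Delta^2}c\sum_{m=0}^{t-1}q^m .
\end{equation}
The method uses $NK$ gossip calls and evaluates each map $NK$ times. Its expected traffic per link is at most $\tau TN(1+J/2)$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{AP:THM-1}.
\end{IEEEproof}

We may also cut the horizon into segments of length $B$ and run $\PS$ on them in turn, starting each from the last output of the previous one. This gives our main upper bound.

\begin{thm}\label{THM-2}
Let Assumptions~\ref{ASS1} and \ref{ASS2} hold, with $T\ge2$, $0<\epsilon\le\frac12$ and $\Lambda=\ln(T/\epsilon)$. For every integer $B$ with $\Lambda\le B\le T$, segmented $\PS$ reproduces \eqref{EQ:rec} to accuracy $\epsilon$ using
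\begin{align*}
&\cO\big(\tau T\sqrt{\Lambda/B}\big)&&\text{rounds},\\
&\cO\big(T\sqrt{B\Lambda}\big)&&\text{evaluations per node},\\
&\cO\big(\tau T\Lambda\log^2T\big)&&\text{expected traffic per link}.
\end{align*}
The constants are absolute. In particular, $B=T$ gives $\cO(\tau\sqrt{T\Lambda})$ rounds.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{AP:THM-2}.
\end{IEEEproof}

For contractions, the number of rounds does not depend on the horizon.

\begin{cor}\label{COR}
Let Assumptions~\ref{ASS1} and \ref{ASS2} hold with $\ell\le1-1/\kappa$, where $\kappa\ge1$, and let $0<\epsilon\le\frac12$. For every $T$, $\PS$ reproduces \eqref{EQ:rec} to accuracy $\epsilon$ in $\cO(\tau\sqrt\kappa\log\frac\kappa\epsilon)$ rounds.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{AP:THM-2}.
\end{IEEEproof}

We now apply these results. We use two standard facts \cite{Bauschke}. Proximal mappings of closed proper convex functions are nonexpansive. For convex $L$-smooth $f$ and $0\le\alpha\le2/L$, so is $\mathrm{Id}-\alpha\nabla f$, and its Lipschitz constant is at most $1-\mu/L$ if $f$ is $\mu$-strongly convex and $\alpha=1/L$.

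\medskip
\noindent\textbf{$\bullet$ Gossip algorithms can be compressed on every network.}
Compositions of nonexpansive maps are nonexpansive. Hence $G_{i,t}$ may contain any number of stochastic gradient steps on smooth convex losses, and proximal steps on regularizers that differ between nodes. Suppose that decentralized SGD or local SGD uses such steps, with $T$ communication rounds in setting (G). Then its whole run is reproduced in $\cO(\sqrt{T\Lambda})$ rounds. This saving comes on top of the local updates that the algorithm already performs. No bound on the heterogeneity of the data is used.

\medskip
\noindent\textbf{$\bullet$ The network can follow the centralized proximal gradient method.}
Let the $f_{i,t}$ be convex and $L$-smooth, let $r$ be closed, proper and convex, and let $0<\alpha\le2/L$. Consider
\[
\xi_t=\mathrm{prox}_{\alpha r}\Big(\xi_{t-1}-\frac\alpha n\sum_{i=1}^n\nabla f_{i,t}(\xi_{t-1})\Big).
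\]
In setting (C), start every node at $\xi_0$ and take
\[
G_{i,t}=(\mathrm{Id}-\alpha\nabla f_{i,t})\circ\mathrm{prox}_{\alpha r},
\]
omitting the proximal mapping when $t=1$. Then $\mathrm{prox}_{\alpha r}$ sends each row of $\M{x}_t^\star$ to $\xi_t$. Applying it to the output of Theorem~\ref{THM-2} gives points of $\mathrm{dom}\,r$ that satisfy the same error bound.

Thus any bound on the distance from $\xi_t$ to a target transfers to the network, up to the error \eqref{EQ:acc}, after $\cO(\sqrt{T\Lambda/(1-\rho)})$ rounds. Strong convexity is not needed. When the losses are $\mu$-strongly convex and $\alpha=1/L$, Corollary~\ref{COR} applies with $\kappa=L/\mu$. The number of rounds that \textsc{MG-Skip} needs for the minimizer then yields every iterate of an arbitrarily long run, with $\log\frac\kappa\epsilon$ in place of $\log\frac1\epsilon$.

\medskip
\noindent\textbf{$\bullet$ No objective function is needed.}
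The proofs use only the Lipschitz constant of the maps. The gradients above may be replaced by $\frac1L$-cocoercive operators, and the proximal mapping by the resolvent of a maximal monotone operator. This covers forward--backward methods for cocoercive games and variational inequalities.

\subsection{Lower Bounds}
We use the span model, which is customary in this area \cite{Arjevani,Scaman}. In a \emph{span method}, node $i$ holds a subspace $\mathcal{M}_i\subseteq\mathbb{R}^d$, initially spanned by its starting point. The $R$ rounds separate the computation into \emph{phases} $0,\dots,R$. During a phase, a node may repeatedly choose $t$ and $x\in\mathcal{M}_i$, and add $G_{i,t}(x)$ to its subspace. During a round, it may send any number of vectors of $\mathcal{M}_i$ to its neighbors, who add them to theirs. Its outputs lie in $\mathcal{M}_i$. All choices may be adaptive and random.

A span method is \emph{scheduled} if there are sets $S_t\subseteq\{0,\dots,R\}$, independent of the maps and of the random choices, such that maps of step $t$ are evaluated only in the phases of $S_t$. The \emph{size} of the schedule is $Q=\sum_t|S_t|$. If all nodes follow the schedule, each performs at least $Q$ evaluations. Segmented $\PS$ is a scheduled span method, and it performs exactly $Q$ evaluations per node.

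\begin{thm}\label{THM-3}
Let $n$ be a multiple of $3$, and let the network contain two groups of $n/3$ nodes at distance at least $D\ge1$ from each other. Let $\M{W}_t=\frac1n\M{1}\M{1}\tr$, $d\ge(T+1)^2$ and $8\le\ln\frac1\epsilon\le T$. Suppose that a span method with at most $R$ rounds reproduces \eqref{EQ:rec} to accuracy $\epsilon$ for all starting points and all affine nonexpansive maps. Put $\bar R=\lfloor R/D\rfloor+1$. Then the following hold.
\begin{itemize}
\item[(a)] $\bar R\ge\frac1{32}\sqrt{T\ln(1/\epsilon)}$.
\item[(b)] If the method is scheduled with size $Q$, and $\bar R\le T/32$, then
\[
Q\bar R\ge\frac{T^2\ln(1/\epsilon)}{1600}.
\]
\item[(c)] On some instance, some node receives at least $T/2$ vectors in expectation.
\item[(d)] If each node performs at most $M$ sequential batches of parallel evaluations per phase, then $(R+1)M\ge T$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
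See Appendix~\ref{AP:THM-3}.
\end{IEEEproof}

On the triangle, exact averaging belongs to setting (G), and $D=\tau=1$. On a path, take $\M{W}$ to be the identity minus a quarter of the graph Laplacian. Then $1-\rho=\sin^2\frac\pi{2n}\ge n^{-2}$, so $D=n/3+1\ge\tau/3$ in setting (C).

Let $T$ be large and $e^{-T/2}\le\epsilon\le1/T$, so that $\Lambda\le2\ln\frac1\epsilon\le T$. On both networks, parts (a) and (b) match Theorem~\ref{THM-2} up to constant factors. Part (c) shows that the traffic is optimal up to logarithmic factors in setting (G). Part (d) shows that a method with a bounded number of local updates per round needs $\Omega(T)$ rounds, whatever momentum or parallelism it uses.

\subsection{Further Discussions}
\emph{The benefit of local updates.} For smooth strongly convex minimization, the factor $\sqrt\kappa$ obtained by local updates can also be obtained by momentum \cite{Scaman}. For the problem studied here, Theorem~\ref{THM-3}(d) shows that no span method can replace them.

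\emph{The assumption on the mixing.} The condition $\M{W}_t\succeq0$ cannot simply be dropped. On a long path, let $\M{W}_t$ swap the endpoints of the odd edges and of the even edges in turn. These matrices are symmetric and doubly stochastic. They carry a value $T$ hops in $T$ steps, so any protocol needs $T$ rounds. Methods with a dual update, including \textsc{MG-Skip} itself, are not covered by our theorems.

\emph{Limitations.} The maps must be available in advance, so the results do not apply to data that arrive online. Each node stores $\cO(T\log T)$ vectors, and arithmetic is exact. The constants are large and have not been optimized, and we report no experiments. The maps in Theorem~\ref{THM-3} are not gradient steps, so that theorem does not bound the cost for this subclass. We also do not know whether an adaptive or random evaluation schedule can beat part (b).

\section{Conclusion}\label{SEC4}
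Communication skipping can preserve the trajectory of an algorithm, as well as its rate. A gossip recursion with nonexpansive local maps and symmetric positive semidefinite mixing can be reproduced in about the square root of its number of rounds, with nearly the same traffic. Centralized recursions, including the proximal gradient method, cost the usual extra factor $1/\sqrt{1-\rho}$. For span methods the square root is the limit in the worst case. For those with a fixed schedule, rounds and local evaluations are inversely proportional down to that limit.

\appendices
\section{Proof of Proposition \ref{Pro1}}\label{AP:Pro1}
\begin{IEEEproof}
In (G) we have $\M{U}_t=\M{P}_t$ and $\M{V}_t=\M{I}$, and all claims are immediate.

In (C), $\M{P}_t$ is the orthogonal projector onto $\M{1}^\perp$, and $\M{U}_t\M{1}=0$. The polynomial $\mathsf{C}_\tau$ is convex on $[1,\infty)$, with value $1$ and derivative $\tau^2$ at $1$. Hence
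\[
\mathsf{C}_\tau(1/\rho)\ge1+\tau^2(1/\rho-1)\ge1+\tau^2(1-\rho)\ge2 .
\]
Since $|\mathsf{C}_\tau|\le1$ on $[-1,1]$, the eigenvalues of $\M{U}_t$ on $\M{1}^\perp$ lie in $[\frac13,1]$. Each claim now follows by diagonalizing $\M{U}_t=\M{V}_t$.
\end{IEEEproof}

\section{Proof of Lemma \ref{LEM-1}}\label{AP:LEM-1}
\begin{IEEEproof}
We have $\sum_{I\in\mathcal{D}(k)}p_{j(I)}=k/K\le1$. The Cauchy--Schwarz inequality therefore gives $\|\M{w}^k\|_{\M{U}}^2\le Z^k$.

For $0\le j\le J$, let $A_j$ be the sum of $\|\M{d}_I\|_{\M{U}}^2$ over all dyadic intervals of level $j$. Thus $A_J=\|\M{d}\|_{\M{U}}^2$. Put
\[
A=\sum_{j=0}^JA_j,\qquad F=\sum_{k\text{ odd}}\|\bm\delta^k-\bm\delta^{k-1}\|_{\M{U}}^2 .
\]
The parallelogram identity gives $2A_0=A_1+F$.

Consider a dyadic interval of level $j+1$ with halves $I^-$ and $I^+$. The interval $I^-$ belongs to $\mathcal{D}(k)$ exactly for $k\in I^+$. Its contribution to the left side of \eqref{EQ:dyadic} is therefore $2c_j\langle\M{d}_{I^+},\M{d}_{I^-}\rangle_{\M{U}}$, which equals
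\[
c_j\big(\|\M{d}_{I^-}+\M{d}_{I^+}\|_{\M{U}}^2-\|\M{d}_{I^-}\|_{\M{U}}^2-\|\M{d}_{I^+}\|_{\M{U}}^2\big).
\]
By \eqref{EQ:par}, $c_J=c$, $c_0-c_1=2c+c/J$, and $c_{j-1}-c_j=c/J$ for $2\le j\le J$. Summing over all intervals, and then summing by parts, we obtain
\begin{align*}
2\sum_k\langle\bm\delta^k,\M{w}^k\rangle_{\M{U}}&=\sum_{j=0}^{J-1}c_j(A_{j+1}-A_j)\\
&=cA_J+\frac cJ\sum_{j=1}^JA_j+2cA_1-4cA_0\\
&=cA_J+\frac cJ\sum_{j=1}^JA_j-2cF .
\end{align*}
Since $A_0\le A_1+F$, we have $\sum_{j\ge1}A_j\ge\frac12A-F$. Hence
\begin{equation}\label{EQ:B1}
2\sum_k\langle\bm\delta^k,\M{w}^k\rangle_{\M{U}}\ge cA_J+\frac c{2J}A-3cF .
\end{equation}

An interval of level $j$ belongs to $\mathcal{D}(k)$ for at most $2^j$ values of $k$. Also $2^j/p_j=K$ and $c_j\le4c$. Thus
\[
\sum_kZ^k\le16c^2KA=\frac c{5J}A .
\]
Substituting this into \eqref{EQ:B1}, and using $\M{U}\preceq\M{I}$ to bound $F$, proves \eqref{EQ:dyadic}.
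\end{IEEEproof}

\section{Proof of Lemma \ref{LEM-2}}\label{AP:LEM-2}
\begin{IEEEproof}
We first check independence. Given the state at the start of the epoch, the matrices $\M{x}_t^0,\dots,\M{x}_t^{K-1}$ are determined by $\M{z}_t^0,\dots,\M{z}_t^{K-1}$ and the coins of step $t$. Also $\M{z}_t^k=\M{G}_t(\M{x}_{t-1}^k)$. By induction on $t$, the whole stream $\M{z}_t^0,\dots,\M{z}_t^{K-1}$ depends only on the coins of steps before $t$. The same is then true of all $\M{d}_{t,I}$ and of $\mathcal{E}_t^+$. These quantities are therefore constant under $\E_t$, even though one coin is reused in many sweeps.

Drop the index $t$. Since $\M{U}=\M{P}\M{V}$, the algorithm maintains $\M{y}=\M{P}\M{u}$. Put $s=4c$ and
\begin{gather*}
\M{e}^k=\M{z}^k-\M{z}^\star,\qquad \M{b}^k=\M{z}^k-\M{z}^{k-1},\\
\M{g}=\M{u}-\M{z}^\star,\qquad \bm\delta^k=\M{z}^k-\M{u},
\end{gather*}
so that $\M{e}^k=\M{g}+\bm\delta^k$ and $\M{e}^{-1}=\M{a}-\M{z}^\star$. Define $\M{w}^k$, $Z^k$ and $\M{d}$ as in Lemma~\ref{LEM-1}, and let $\M{m}^k=\M{g}+\M{V}\M{w}^k$.

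From \eqref{EQ:sweep} and $\M{x}^\star=\M{z}^\star-\M{P}\M{z}^\star$,
\[
\E_t[\M{x}^k-\M{x}^\star]=\M{e}^k-s\M{b}^k-\M{P}\M{m}^k .
\]
The intervals in $\mathcal{D}(k)$ have distinct levels, and hence independent coins. As $\M{U}^2\preceq\M{U}$, the variance of $\M{x}^k$ is at most $Z^k$. Young's inequality and $\M{P}^2\preceq\M{P}$ give
\[
\|s\M{b}^k+\M{P}\M{m}^k\|^2\le5s^2\|\M{b}^k\|^2+\tfrac54\|\M{m}^k\|_{\M{P}}^2 .
\]
Therefore
\begin{multline}\label{EQ:C1}
\E_t\|\M{x}^k-\M{x}^\star\|^2\le\|\M{e}^k\|^2-2s\langle\M{e}^k,\M{b}^k\rangle+5s^2\|\M{b}^k\|^2\\
-2\langle\M{e}^k,\M{m}^k\rangle_{\M{P}}+\tfrac54\|\M{m}^k\|_{\M{P}}^2+Z^k .
\end{multline}

We bound the terms with $\M{b}^k$ first. Since $\M{b}^k=\M{e}^k-\M{e}^{k-1}$,
\[
2\langle\M{e}^k,\M{b}^k\rangle=\|\M{e}^k\|^2-\|\M{e}^{k-1}\|^2+\|\M{b}^k\|^2 .
\]
Moreover $s-5s^2\ge3c$, because $c\le1/160$. Hence
\begin{multline}\label{EQ:C2}
-2s\langle\M{e}^k,\M{b}^k\rangle+5s^2\|\M{b}^k\|^2\\
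\le s\|\M{e}^{k-1}\|^2-s\|\M{e}^k\|^2-3c\|\M{b}^k\|^2 .
\end{multline}

For the terms with $\M{m}^k$, note that
\begin{align*}
\|\M{m}^k\|_{\M{P}}^2-2\langle\M{g},\M{m}^k\rangle_{\M{P}}&=\|\M{V}\M{w}^k\|_{\M{P}}^2-\|\M{g}\|_{\M{P}}^2,\\
\tfrac14\|\M{m}^k\|_{\M{P}}^2&\le\tfrac12\|\M{V}\M{w}^k\|_{\M{P}}^2+\tfrac12\|\M{g}\|_{\M{P}}^2 .
\end{align*}
Proposition~\ref{Pro1} and Lemma~\ref{LEM-1} give $\|\M{V}\M{w}^k\|_{\M{P}}^2\le\|\M{w}^k\|_{\M{U}}^2\le Z^k$. Using $\M{e}^k=\M{g}+\bm\delta^k$, we obtain
\begin{multline}\label{EQ:C3}
-2\langle\M{e}^k,\M{m}^k\rangle_{\M{P}}+\tfrac54\|\M{m}^k\|_{\M{P}}^2\le-\tfrac12\|\M{g}\|_{\M{P}}^2+\tfrac32Z^k\\
-2\langle\bm\delta^k,\M{P}\M{g}\rangle-2\langle\bm\delta^k,\M{w}^k\rangle_{\M{U}} .
\end{multline}

Insert \eqref{EQ:C2} and \eqref{EQ:C3} into \eqref{EQ:C1}, sum over $k$, and apply \eqref{EQ:dyadic}. Since $\bm\delta^k-\bm\delta^{k-1}=\M{b}^k$ for $k\ge1$, the remaining terms in $Z^k$ and $\M{b}^k$ have a nonpositive sum. This leaves
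\begin{multline}\label{EQ:C4}
\sum_k\E_t\|\M{x}^k-\M{x}^\star\|^2+s\|\M{e}^{K-1}\|^2\le\sum_k\|\M{e}^k\|^2+s\|\M{e}^{-1}\|^2\\
-\frac K2\|\M{g}\|_{\M{P}}^2-2\langle\M{d},\M{P}\M{g}\rangle-c\|\M{d}\|_{\M{U}}^2 .
\end{multline}

Let $H=\|\M{y}-\M{P}\M{z}^\star\|_{\M{U}^\dagger}^2=\|\M{P}\M{g}\|_{\M{U}^\dagger}^2$, and let $H^+$ be its value after the update $\M{y}\leftarrow\M{y}+c\M{U}\M{d}$. The columns of $\M{P}\M{g}$ lie in the range of $\M{U}$, so
\[
\frac{H^+-H}c=2\langle\M{d},\M{P}\M{g}\rangle+c\|\M{d}\|_{\M{U}}^2 .
\]
By Proposition~\ref{Pro1}, $\frac K2\|\M{g}\|_{\M{P}}^2\ge\frac K6H=\frac\gamma cH$. Thus \eqref{EQ:C4} becomes
\begin{multline}\label{EQ:C5}
\sum_k\E_t\|\M{x}^k-\M{x}^\star\|^2+s\|\M{e}^{K-1}\|^2+\frac{H^+}c\\
\le\sum_k\|\M{e}^k\|^2+(1-\gamma)\mathcal{E} .
\end{multline}

Finally, the updated $\M{a}^+$ is a convex combination of the $\M{z}^k$, so
\[
\frac s{1-\gamma}\|\M{a}^+-\M{z}^\star\|^2\le s\|\M{e}^{K-1}\|^2+\frac{s\gamma}{(1-\gamma)K}\sum_k\|\M{e}^k\|^2 .
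\]
The last coefficient equals $\frac{2c^2}{3(1-\gamma)}$, which is at most $c^2$ since $\gamma\le1/480$. Combining this with \eqref{EQ:C5} proves \eqref{EQ:step}.
\end{IEEEproof}

\section{Proof of Theorem \ref{THM-1}}\label{AP:THM-1}
\begin{IEEEproof}
Fix an epoch and let $X_t=\sum_k\E\|\M{x}_t^k-\M{x}_t^\star\|^2$, so that $X_0=0$. Assumption~\ref{ASS1} gives $\|\M{z}_t^k-\M{z}_t^\star\|\le\ell\|\M{x}_{t-1}^k-\M{x}_{t-1}^\star\|$. Taking full expectations in \eqref{EQ:step},
\[
X_t+\E\mathcal{E}_t^+\le qX_{t-1}+(1-\gamma)\E\mathcal{E}_t .
\]
Define the Lyapunov function $\Psi_t=\sum_{m=1}^tq^{t-m}\E\mathcal{E}_m$. Unrolling the last inequality in $t$ gives
\[
X_t+\Psi_t^+\le(1-\gamma)\Psi_t .
\]
So $\Psi_t$ contracts in every epoch. In the last epoch, $X_t$ is at most $(1-\gamma)^N$ times the initial value of $\Psi_t$. By Proposition~\ref{Pro1}, the initial energies satisfy
\[
\mathcal{E}_m\le\Big(\frac{4c}{1-\gamma}+\frac3c\Big)\|\M{z}_m^\star\|^2\le\frac{4\Delta^2}c .
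\]
This proves \eqref{EQ:rate}.

Each sweep evaluates every map once and is followed by one gossip call. In an epoch, a level $j<J$ occurs in line~\ref{L:comm} exactly $K/2^{j+1}$ times, and step $t$ takes part with probability $2^j/K$. Level $J$ occurs once. The expected number of products for step $t$ is therefore $1+J/2$ per epoch, and each sends $\tau$ vectors per link.
\end{IEEEproof}

\section{Proofs of Theorem \ref{THM-2} and Corollary \ref{COR}}\label{AP:THM-2}
For $\beta\ge1$, let $J(\beta)$ be the least $J\ge1$ with $80J2^J\ge\beta$. Raising $J$ by one multiplies $80J2^J$ by at most $4$. Hence this choice gives
\begin{equation}\label{EQ:E1}
\beta\le1/c\le160\beta,\qquad J\le1+\log_2\beta .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{THM-2}]
Note that $\Lambda\ge\ln4$. On each segment take $J=J(\sqrt{B/\Lambda})$ and $N=\lceil11\Lambda/\gamma\rceil$. By \eqref{EQ:E1}, $q^B\le e^{c^2B}\le e^\Lambda$ and $1/c\le160\sqrt T$. The coefficient of $\Delta^2$ in \eqref{EQ:rate} is then at most
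\[
640\,T^{3/2}e^{-10\Lambda}\le\Big(\frac\epsilon{2T}\Big)^2,
\]
where we used $2560\le e^{6\Lambda}$ and $T^{7/2}\epsilon^{-2}\le e^{4\Lambda}$. Put $\epsilon'=\epsilon/(2T)$.

Let $\eta_m$ be the largest root-mean-square error in the first $m$ segments, with $\eta_0=0$. Suppose that segment $m+1$ starts from a point with error of norm $\varsigma$. Both $\M{G}_t$ and $\M{W}_t$ are nonexpansive. The exact recursion from that point therefore stays within $\varsigma$ of $\M{z}_t^\star$ and $\M{x}_t^\star$, and its scale is at most $\Delta+\varsigma$. Apply Theorem~\ref{THM-1} conditionally on the starting point. Minkowski's inequality then gives
\[
\eta_{m+1}\le\eta_m+\epsilon'(\Delta+\eta_m).
\]
There are at most $T$ segments, so $\eta_m\le(e^{\epsilon/2}-1)\Delta\le\epsilon\Delta$.

Each segment uses $NK\le66\Lambda/c+K=\cO(\sqrt{B\Lambda})$ sweeps, and there are at most $2T/B$ segments. This gives the bounds on rounds and evaluations. Since $\gamma=1/(480J)$, we have $N=\cO(J\Lambda)$. The expected traffic is thus $\cO(\tau T\Lambda J^2)$, with $J=\cO(\log T)$.
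\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{COR}]
Take $J=J(\sqrt\kappa)$. Then $q\le(1+\frac1\kappa)(1-\frac1\kappa)^2\le1-\frac1\kappa$. The right side of \eqref{EQ:rate} is at most $640\kappa^{3/2}e^{-\gamma N}\Delta^2$. It suffices to take $N=\lceil\gamma^{-1}\ln(640\kappa^{3/2}/\epsilon^2)\rceil$, and then $NK=\cO(\sqrt\kappa\log\frac\kappa\epsilon)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{THM-3}}\label{AP:THM-3}
\begin{IEEEproof}
Write $\Lambda_0=\ln(1/\epsilon)$, and call the two groups $\mathcal{A}$ and $\mathcal{B}$. If $\bar R>T/32$, then (a) follows from $\Lambda_0\le T$. For (a) and (b) we therefore assume $\bar R\le T/32$.

\emph{Step 1: the instances.} We use a slow rotation that survives repeated averaging, as in the quantum Zeno effect \cite{Zeno}. Put
\[
b=\Big\lfloor\frac T{8\bar R}\Big\rfloor,\qquad g_0=\Big\lfloor\frac{b\Lambda_0}{32}\Big\rfloor,\qquad g=\min\{g_0,\bar R\}.
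\]
Then $b\ge4$ and $b\Lambda_0/32\ge1$, so
\begin{equation}\label{EQ:F1}
b\ge\frac T{10\bar R},\qquad g_0\ge\frac{b\Lambda_0}{64}\ge\frac{T\Lambda_0}{640\bar R}.
\end{equation}
Divide the first $8b\bar R$ steps into $4\bar R$ \emph{windows} of $2b$ consecutive steps. Let $E$ be any set of $g$ windows. Number the halves of these windows $1,\dots,2g$ in time order. Group $\mathcal{A}$ owns the odd halves, and group $\mathcal{B}$ owns the even ones.

Choose distinct coordinate vectors $e_{t,l}$ for $0\le t\le T$ and $0\le l\le2g$. Every node starts at $e_{0,0}$. The map $G_{i,t}$ is linear. It sends $e_{t-1,l}$ to $e_{t,l}$ for each $l$, and all other coordinate vectors to zero. If $t$ lies in half number $l$ and node $i$ owns that half, the result is then rotated by an angle $\vartheta$ from $e_{t,l-1}$ toward $e_{t,l}$. All these maps are nonexpansive, so $\Delta\le\sqrt n$.

Let $\phi=\pi/(2b)$, $\psi=\arcsin(2\sin\phi)$ and $\vartheta=\phi+\psi$. Then
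\[
\tfrac23+\tfrac13e^{\mathrm{i}\vartheta}=\varrho e^{\mathrm{i}\phi},\qquad \varrho=\tfrac23\cos\phi+\tfrac13\cos\psi .
\]
Since $\cos\psi\ge\cos^2\psi\ge1-4\phi^2$ and $b\ge4$, we have $\varrho\ge1-\frac53\phi^2\ge e^{-8/b^2}$.

A third of the nodes own each half. During half number $l$, the averaged map therefore rotates the plane of the indices $l-1$ and $l$ by $\phi$, and scales it by $\varrho$. After $b$ steps, the state has moved entirely from index $l-1$ to index $l$. Hence every row of $\M{x}_T^\star$ equals $\varrho^{2gb}e_{T,2g}$, and
\[
\varrho^{2gb}\ge e^{-16g/b}\ge\sqrt\epsilon>\epsilon .
\]
To satisfy \eqref{EQ:acc}, some node must therefore, with positive probability, obtain a vector whose coordinate $(T,2g)$ is nonzero.

\emph{Step 2: chains.} Let $t\ge1$. A coordinate $(t,l)$ can become nonzero at a node only through a message or through an evaluation of a map of step $t$. Tracing $(T,2g)$ backward gives evaluations of steps $1,\dots,T$, at nodes $i_t$ and in phases $h_t$, such that
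\[
h_t\ge h_{t-1}+\mathrm{dist}(i_{t-1},i_t).
\]
Along this sequence the second index goes from $0$ to $2g$. It can pass from $l-1$ to $l$ only during half number $l$, and only at an owner of that half. So in each window of $E$, the sequence visits $\mathcal{A}$ and then $\mathcal{B}$, and $h_t$ grows by at least $D$.

If the method is not scheduled, let each $S_t$ be the set of all phases. Put $S_t'=\{\lfloor h/D\rfloor:h\in S_t\}\subseteq\{0,\dots,\bar R-1\}$. A \emph{chain for $E$} is a nondecreasing sequence $\sigma_t\in S_t'$, $1\le t\le T$, that is nonconstant on every window of $E$. We have shown that $\sigma_t=\lfloor h_t/D\rfloor$ is one. The sets $S_t'$ do not depend on $E$. Hence a chain exists for every set of at most $g$ windows.

\emph{Step 3: proof of (a).} A nondecreasing sequence in $\{0,\dots,\bar R-1\}$ is nonconstant on at most $\bar R-1$ windows. Thus $g<\bar R$, and so $g=g_0$. By \eqref{EQ:F1}, $\bar R^2>T\Lambda_0/640$, which implies (a).

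\emph{Step 4: proof of (b).} The pointwise minimum of two chains for $E$ is again a chain for $E$. Indeed, on a window of $E$, each of the two ends strictly above the smaller of their starting values. So there is a least chain $\sigma^E$. If $E\subseteq E'$, then $\sigma^E\le\sigma^{E'}$. For $0\le\nu\le g$, define
\[
\sigma_t^{(\nu)}=\max_{|E|\le\nu}\sigma_t^E\in S_t' .
\]
This is nondecreasing in both $t$ and $\nu$.

Fix $\nu<g$ and a window with first step $t_1$ and last step $t_2$. Let $E$ attain the maximum that defines $\sigma^{(\nu)}_{t_1}$, and let $E'$ be $E$ together with this window. Then
\[
\sigma_{t_2}^{(\nu+1)}\ge\sigma_{t_2}^{E'}>\sigma_{t_1}^{E'}\ge\sigma_{t_1}^E=\sigma_{t_1}^{(\nu)} .
\]
If $\sigma^{(\nu)}$ and $\sigma^{(\nu+1)}$ are both constant on the window, it follows that $\sigma^{(\nu+1)}_t>\sigma^{(\nu)}_t$ throughout it. Each of the two is nonconstant on fewer than $\bar R$ of the $4\bar R$ windows. The strict inequality therefore holds on at least $2\bar R$ windows, and so at $4b\bar R$ steps or more.

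For each $t$, the number of $\nu$ with $\sigma^{(\nu+1)}_t>\sigma^{(\nu)}_t$ is at most $|S_t'|\le|S_t|$. Summing over $t$, and using $g=g_0$ and \eqref{EQ:F1},
\[
Q\ge4gb\bar R\ge\frac{2gT}5\ge\frac{T^2\Lambda_0}{1600\bar R}.
\]

\emph{Step 5: proof of (c).} Start all nodes at $0$, and let $e_1,\dots,e_T$ be orthonormal. Take the constant maps $G_{i,t}\equiv3e_t$ for $i\in\mathcal{A}$ and $G_{i,t}\equiv0$ otherwise. Every row of $\M{x}_t^\star$ is $e_t$, and $\Delta^2=3n$. For $i\notin\mathcal{A}$, the final subspace $\mathcal{M}_i$ is spanned by the vectors received, and
\[
\sum_t\mathrm{dist}(e_t,\mathcal{M}_i)^2\ge T-\dim\mathcal{M}_i .
\]
Summing \eqref{EQ:acc} over $t$ gives
\[
\sum_{i\notin\mathcal{A}}(T-\E\dim\mathcal{M}_i)\le3n\epsilon^2T .
\]
There are $2n/3$ such nodes, so one of them has $\E\dim\mathcal{M}_i\ge(1-\frac92\epsilon^2)T\ge T/2$.

\emph{Step 6: proof of (d).} Use the maps of Step~1 with no rotations. Every row of $\M{x}_T^\star$ is then $e_{T,0}$. As in Step~2, there is a sequence of $T$ evaluations, each depending on the previous one. Those in a common phase take place at one node and in different batches. Hence $T\le(R+1)M$.
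\end{IEEEproof}

\end{document}
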